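# MAX-TOTAL-FLOW GENERALIZATION BOUNDS WITHOUT FLOWS: A RESCALING PROOF FOR DAG-STRUCTURED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic question about weight decay is what it guarantees when training stops at a stationary point that need not be a minimizer. A recent theorem answers it for ReLU networks on a directed acyclic graph (DAG): every Karush–Kuhn–Tucker (KKT) point obeys a generalization bound governed by the longest path length $T_G$. The original proof builds a flow from the Lagrange multipliers, establishes its conservation, decomposes it into paths, and estimates a Kullback–Leibler divergence. We give a proof with none of these steps. The weight norm is bounded by differentiating the Lagrangian once, along a curve that rescales each node according to its depth. The probabilistic step needs only the inequalities of Jensen and Hoeffding. The same argument covers binary classification, multi-class classification, regression and Leaky ReLU, under the original hypotheses and with slightly smaller constants.

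## 1 INTRODUCTION

Large neural networks often predict well even though they have far more parameters than training examples. Many explanations measure complexity by the size of the weights, and path norms extend this approach to general DAG architectures [2]. The authors of [1] showed that, under weight decay, the size of the weights is known before training: every KKT point $w$ of the regularized hinge risk satisfies $\lambda\|w\|^2\le T_G+2$. From this they derived their main result [1, Theorem 6], which compares the validation loss with a conditional expectation of the training loss. Theirs is the only earlier proof of this result that we know. The setting, the statement, and the plan of combining a norm bound with a change of measure are due to them.

Our main tool, rescaling, has a long history. It underlies the balance between the incoming and outgoing weights of a neuron [3; 4], which has been written for general DAGs using the incidence matrix and one scale factor per hidden node [5; 6]. Those rescalings preserve the network output. Rescalings that multiply the output give Euler identities, used for homogeneous networks in [7] and for quasi-homogeneous networks by Kunin et al. [8]. The weighted Euler identity of [8] is the closest precedent for our Theorem 2.

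On the statistical side, bounding a likelihood ratio pointwise is the idea behind max-information [9] and pointwise maximal leakage [10]. We combine it with the exponential-moment step from the usual proof of the sub-Gaussian maximal inequality [11].

The simplification comes from two choices. First, we multiply node $q$ by $t^{h(q)}$, where $h(q)$ is the length of the longest path from the input to $q$. Such labels are the node potentials of classical network optimization [12]. Every weight then scales with exponent at least one, while the output scales with exponent $T_G+2$. Second, we rescale the variables of the Lagrangian itself. Its activation terms vanish along the whole curve, so their multipliers never enter the calculation, and active, inactive and kink neurons need no separate treatment. Table 1 compares the two proofs. No result of [1] is used.

**Table 1:** Ingredients of the two proofs.

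| Step | Proof in [1] | This paper |
|---|---|---|
| Norm bound | Edge flows, non-negativity, conservation, sink bound, path decomposition, output-layer bound (Theorems 2–5, Lemma 1) | One derivative and complementary slackness |
| Training term | Donsker–Varadhan formula, reference Gaussian, two-part divergence estimate | Pointwise density bound and Jensen's inequality |
| Leaky ReLU | New flow and a second derivation (Lemma 5) | Same proof |
| Regression | Singular value decomposition and a balance lemma (Lemmas 3–4) | $(y-f)f\le y^2/4$ |

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The only external result we need is Hoeffding's [13]: if $\bar X$ is the mean of $m$ independent $[0,1]$-valued random variables, then for all $t\in\mathbb R$ and $\delta\in(0,1)$,

$$
\mathbb E\,e^{t(\bar X-\mathbb E\bar X)}\le e^{t^2/(8m)},\qquad
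\mathbb P\left(\bar X-\mathbb E\bar X>\sqrt{\frac{\ln(1/\delta)}{2m}}\right)\le\delta. \tag{1}
$$

Let $S\sim\mathcal P^n$ and $V\sim\mathcal P^r$ be independent training and validation samples. For a loss $\ell$, let $\mathcal L(w)$ be the population risk, and let $\hat{\mathcal L}(w,S)$ and $\hat{\mathcal L}(w,V)$ be the empirical risks. Training is a measurable map $S\mapsto\mathcal U(S)$, and $W\mid S\sim\mathcal N(\mathcal U(S),\epsilon^2I)$ with $\epsilon>0$. By Bayes' rule, the law $Q_w$ of the training sample given $W=w$ has density

$$
\frac{dQ_w}{d\mathcal P^n}(S')=\frac{k(S')}{\mathbb E_{\mathcal P^n}[k]},\qquad
k(S')=\exp\left(-\frac{\|w-\mathcal U(S')\|^2}{2\epsilon^2}\right). \tag{2}
$$

The quantity bounded in [1], where $\mathbb E_{Q_w}$ is written $\mathbb E_{S|W=w}$, is

$$
\Delta(w)=\hat{\mathcal L}(w,V)-\mathbb E_{S'\sim Q_w}\big[\hat{\mathcal L}(w,S')\big].
$$

**Theorem 1.** *Suppose that $\ell$ takes values in $[0,1]$ and that $\|\mathcal U(S')\|\le c$ for all $S'$. Fix $w$ with $\|w\|\le c$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $V$,*

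$$
\Delta(w)\le\sqrt{\frac{\ln(1/\delta)}{2r}}+\frac{c}{\epsilon\sqrt n}.
$$

(See Appendix A for the proof.)

## 3 MAIN RESULTS

Let $G$ be a DAG on the nodes $1,\dots,L-1$, with unique source $1$ and unique sink $L-1$, whose longest path has $T_G$ edges. Adjoin an input node $0$ and an output node $L$, and let $\bar E$ consist of the edges of $G$ together with $(0,1)$ and $(L-1,L)$. Node $q$ has width $m_q$, and each $(p,q)\in\bar E$ carries a trainable block $U_{pq}\in\mathbb R^{m_p\times m_q}$. The vector $w$ collects all blocks. This is the bias-free model of [1], where $U_{01}$ is called $U^{(1)}$ and $U_{L-1,L}$ is called $v$.

For a training example $(x_i,y_i)$, put $a_i^0=x_i$ and let $a_i^q$ be the activation at node $q$ of $G$. The pre-activations and the prediction are

$$
z_i^q=\sum_{p:\,(p,q)\in\bar E}U_{pq}^\top a_i^p\quad(1\le q\le L),\qquad f_i=z_i^L. \tag{3}
$$

We use the notion of KKT point from [1, Appendix C]. The activations at the nodes of $G$ are optimization variables, and $z_i^q$ and $f_i$ abbreviate the expressions in equation 3. At these nodes, the relation $a=\max(0,z)$ is imposed on each coordinate through

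$$
a\ge0,\qquad a-z\ge0,\qquad a(a-z)=0. \tag{4}
$$

For labels $y_i\in\{-1,+1\}$, scalar predictions and $\lambda>0$, the training problem is

$$
\min_{w,a,\xi}\ \frac1n\sum_{i=1}^n\xi_i+\frac\lambda2\|w\|^2
\quad\text{subject to}\quad \xi_i\ge0,\quad y_if_i\ge1-\xi_i,\quad\text{and equation 4}. \tag{5}
$$

Its Lagrangian has the form

$$
\mathscr L=\frac\lambda2\|w\|^2+\Psi(f_1,\dots,f_n)+A(w,a). \tag{6}
$$

Here $A$ is the sum of all the left-hand sides in equation 4, each times its signed multiplier. The remaining terms, with multipliers $\alpha_i,\beta_i\ge0$, are

$$
\Psi=\sum_i\Big[\frac{\xi_i}{n}-\alpha_i\xi_i-\beta_i(y_if_i-1+\xi_i)\Big].
$$

At a KKT point, the constraints hold, the gradient of $\mathscr L$ in the primal variables vanishes, and each product of a constraint with its multiplier is zero. Changing the training loss changes only $\Psi$, so we state the norm bound for any differentiable $\Psi$ that depends on $(w,a)$ only through the predictions.

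**Theorem 2.** *At every KKT point of a problem whose Lagrangian has the form of equation 6,*

$$
\lambda\|w\|^2\le(T_G+2)\,R,\qquad\text{where}\quad R=-\sum_{i=1}^n\langle\nabla_{f_i}\Psi,f_i\rangle .
$$

(See Appendix B for the proof.)

The main theorem follows. It is [1, Theorem 6] with the factor $5/4$ under the second square root replaced by $1$.

**Theorem 3.** *Suppose that $\mathcal U$ returns the weights of a KKT point of problem 5 on every training sample. Let $\ell$ be the 0-1 loss $\mathbf 1[yf\le0]$. For every $S$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $V$, the weights $w=\mathcal U(S)$ satisfy*

$$
\Delta(w)\le\sqrt{\frac{\ln(1/\delta)}{2r}}+\sqrt{\frac{T_G+2}{\epsilon^2\lambda n}}. \tag{7}
$$

*Proof.* At any KKT point, stationarity in $\xi_i$ gives $\beta_i=1/n-\alpha_i\le1/n$. By complementary slackness,

$$
R=\sum_i\beta_iy_if_i=\sum_i\beta_i(1-\xi_i)\le\sum_i\beta_i\le1 .
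$$

By Theorem 2, every output of $\mathcal U$ has norm at most $c=\sqrt{(T_G+2)/\lambda}$. Since $V$ is independent of $S$, Theorem 1 applies to $w=\mathcal U(S)$. □

**Beyond ReLU.** For Leaky ReLU with slope $\gamma$, equation 4 becomes $a-\gamma z\ge0$, $a-z\ge0$ and $(a-\gamma z)(a-z)=0$. The proof of Theorem 2 uses only that each left-hand side is homogeneous in $(a,z)$, so Theorems 2–5 hold for Leaky ReLU unchanged. An extension to ReLU6 is also sketched in [1]. That activation is not homogeneous, and Appendix C, which is independent of the proofs, shows that the extension is false.

### 3.1 MULTI-CLASS CLASSIFICATION

With $\mathcal K$ classes, $f_i\in\mathbb R^{\mathcal K}$, and the margin constraint in problem 5 becomes $f_{i,y_i}-f_{i,\kappa}\ge1-\xi_i$ for all $\kappa\ne y_i$. The next statement implies [1, Theorem 7].

**Theorem 4.** *Theorem 3 holds for the multi-class problem with the multi-class 0-1 loss.*

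*Proof.* Let $\beta_{i\kappa}\ge0$ be the multipliers of the margin constraints. Stationarity in $\xi_i$ gives $\sum_{\kappa\ne y_i}\beta_{i\kappa}\le1/n$, so

$$
R=\sum_i\sum_{\kappa\ne y_i}\beta_{i\kappa}(f_{i,y_i}-f_{i,\kappa})=\sum_i\sum_{\kappa\ne y_i}\beta_{i\kappa}(1-\xi_i)\le1 .
$$

Apply Theorem 2, and then Theorem 1 with $c^2=(T_G+2)/\lambda$. □

### 3.2 REGRESSION EXTENSION

For real labels, training minimizes $\frac1{2n}\sum_i(y_i-f_i)^2+\frac\lambda2\|w\|^2$ subject to equation 4. The next statement is [1, Theorem 8] with $5/16$ replaced by $1/4$.

**Theorem 5.** *Suppose that all labels satisfy $|y|\le B$ and that $\mathcal U$ always returns the weights of a KKT point of the regression problem. Let $\ell=\min\{(y-f)^2,1\}$. For every $S$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $V$, the weights $w=\mathcal U(S)$ satisfy*

$$
\Delta(w)\le\sqrt{\frac{\ln(1/\delta)}{2r}}+\sqrt{\frac{(T_G+2)B^2}{4\epsilon^2\lambda n}} .
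$$

*Proof.* Here $\Psi=\frac1{2n}\sum_i(y_i-f_i)^2$, so

$$
R=\frac1n\sum_i(y_i-f_i)f_i\le\frac1n\sum_i\frac{y_i^2}4\le\frac{B^2}4 .
$$

Apply Theorem 2, and then Theorem 1 with $c^2=(T_G+2)B^2/(4\lambda)$. □

## 4 CONCLUDING REMARKS

The number $T_G+2$ is the degree of the network under a rescaling in which every weight has degree at least one. One derivative along this rescaling replaces the flow analysis of [1], and the training loss enters only through the scalar $R$. Treating another loss therefore requires only an upper bound on $R$. As in [1], the guarantee concerns exact KKT points and the training loss averaged under $Q_w$, which can differ from the loss observed on $S$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

---

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

Put $K=2c^2/\epsilon^2$. Since $\|w-\mathcal U(S')\|\le2c$, we have $e^{-K}\le k\le1$ in equation 2, and hence $dQ_w/d\mathcal P^n\le e^K$.

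Let $g(S')=\mathcal L(w)-\hat{\mathcal L}(w,S')$ and $\mu=\mathbb E_{Q_w}[g]$. For every real $t$, Jensen's inequality and equation 1 give

$$
e^{t\mu}\le\mathbb E_{Q_w}\big[e^{tg}\big]\le e^K\,\mathbb E_{\mathcal P^n}\big[e^{tg}\big]\le e^{K+t^2/(8n)} .
$$

Taking $t=4n\mu$ yields $2n\mu^2\le K$, so $\mu\le c/(\epsilon\sqrt n)$. Finally, $\Delta(w)=[\hat{\mathcal L}(w,V)-\mathcal L(w)]+\mu$. By equation 1, the bracket is at most $\sqrt{\ln(1/\delta)/(2r)}$ with probability at least $1-\delta$. □

## B PROOF OF THEOREM 2

Let $h(q)$ be the number of edges on a longest path from $0$ to $q$. Then $h(0)=0$, $h(L)=T_G+2$, and $h(q)-h(p)\ge1$ for every $(p,q)\in\bar E$. Starting at the KKT point, hold the multipliers and any slack variables fixed, and for $t>0$ set

$$
a_i^q(t)=t^{h(q)}a_i^q,\qquad U_{pq}(t)=t^{h(q)-h(p)}U_{pq}.
$$

The inputs do not move, because $h(0)=0$. By equation 3, $z_i^q(t)=t^{h(q)}z_i^q$, and in particular $f_i(t)=t^{T_G+2}f_i$.

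Each summand of $A$ at node $q$ is therefore multiplied by $t^{h(q)}$ or $t^{2h(q)}$. It is zero at $t=1$ by the KKT conditions, so it is zero for all $t$. Along the curve, the Lagrangian is thus

$$
\mathscr L(t)=\frac\lambda2\sum_{(p,q)\in\bar E}t^{2(h(q)-h(p))}\|U_{pq}\|^2+\Psi\big(t^{T_G+2}f_1,\dots,t^{T_G+2}f_n\big).
$$

Stationarity gives $\mathscr L'(1)=0$, that is,

$$
(T_G+2)\,R=\lambda\sum_{(p,q)\in\bar E}\big(h(q)-h(p)\big)\|U_{pq}\|^2\ \ge\ \lambda\|w\|^2 .\qquad\square
$$

## C A COUNTEREXAMPLE FOR RELU6

We show that [1, Theorem 6] does not extend to $\sigma(z)=\min\{\max(0,z),6\}$. In [1, Appendix I], this activation is encoded by

$$
-a\le0,\qquad a-6\le0,\qquad a(a-z)\le0,\qquad(a-6)(a-z)\le0 .
$$

If $0<z<6$, the third and fourth constraints are active. If $z>6$, the second and fourth are active. In both cases, their gradients are a positive and a negative multiple of $\nabla(a-\sigma(z))$. In these regions, the KKT conditions therefore coincide with those for the smooth equality constraint $a=\sigma(z)$.

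Take one hidden node of width two, so that $T_G=0$ and $f(x)=v_1\sigma(u_1x)+v_2\sigma(u_2x)$. For small $\tau>0$, put

$$
\rho=\frac{12}{4-\tau^2},\qquad b=\frac{(3+\tau)(2-\tau)}{6\tau},\qquad s=\frac{\rho\tau}{2b},\qquad s'=(2+\tau)s,\qquad\lambda=\frac{s\tau}3 .
$$

Let $S=((s,-1),(s,-1),(s',1))$, and define $w$ by

$$
u_1=v_1=\sqrt{(\rho b-1)/s},\qquad u_2=\rho/s,\qquad v_2=-b .
$$

The first unit is linear on $S$, since $0<u_1s<u_1s'\le3\rho\sqrt{\tau/2}<6$. The second has $u_2s=\rho\in(3,4)$ and $u_2s'=12/(2-\tau)>6$. It follows that $f(s)=-1$ and $f(s')=1$. With $\xi_i=\alpha_i=0$ and $\beta_i=1/3$, stationarity reduces to

$$
\lambda v_1=\frac{s\tau}3u_1,\qquad\lambda u_1=\frac{s\tau}3v_1,\qquad\lambda v_2=\frac{6-2\rho}3,\qquad\lambda u_2=\frac{2bs}3 .
$$

All four equations hold by substitution. So $w$ is a KKT point, and $\lambda\|w\|^2\ge\lambda u_2^2=2\rho b/3\to\infty$ as $\tau\to0$.

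Now let $\mathcal P$ be uniform on $(s,-1)$, $(s',1)$ and $(0,1)$. Then $\mathcal L(w)=1/3$ and $\hat{\mathcal L}(w,S)=0$. Let $\mathcal U$ return $w$ on $S$ and zero on the other 26 samples. Zero is always a KKT point, with $\xi_i=1$, $\beta_i=1/3$ and all other multipliers zero. For $\epsilon^2=30/\lambda$ and small enough $\tau$, equation 2 gives

$$
\mathbb E_{Q_w}\big[\hat{\mathcal L}(w,S')\big]\le26\,e^{-\lambda\|w\|^2/60}<\frac1{12}.
$$

As $r\to\infty$ with $\delta$ fixed, $\Delta(w)$ thus converges in probability to a number greater than $1/4$. The bound of [1, Theorem 6] converges to $\sqrt{5\cdot2/(4\cdot30\cdot3)}=1/6$, so it fails with probability tending to one over $V$. □
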